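# Separability and support hyperplanes in the support function machine: a proof by squared slacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support function machine (SFM) represents compact convex subsets of $\mathbb R^d$ by their support functions and classifies them with hyperplanes in $C(S)$. Chen, Xue, Ma and Ha studied its separability and support hyperplanes, with the geometric Hahn–Banach theorem as their key tool. This paper gives an elementary proof that quotes no separation, extension or minimax theorem. One minimization of squared slacks in $\mathbb R^N$, followed by a diagonal subsequence, shows that the largest gap between two classes is attained and equals the distance between their convex hulls in $C(S)$. Consequently, finite classes are strongly separable exactly when these hulls are disjoint. If the distance is positive and one class is bounded, the optimal hyperplanes support the closed hulls. For classes of $m$ and $n$ sets, the argument also gives an optimal measure with at most $m+n-1$ atoms.

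**Keywords:** Support function machine; Set-valued data; Separability; Support hyperplane; Maximal margin

## 1. Introduction

When an object is measured repeatedly, the resulting datum is a set of vectors. The SFM of Chen et al. [4] replaces this set by its support function on the unit ball $S$ and seeks a hyperplane of maximal margin in the Banach space $C(S)$. Chen, Xue, Ma and Ha [5] examined three questions about this construction. Does separability in $\mathbb R^d$ pass to $C(S)$? When do inseparable data become separable there? Do support hyperplanes exist?

The last two questions rest on the duality between the margin and the distance of the convex hulls. Bennett and Bredensteiner [1] describe this duality for support vector machines. Maximal margin classification in Banach spaces was studied by Hein, Bousquet and Schölkopf [10] and by Der and Lee [6]. He and Wu [9] gave a separability criterion for finite samples in a Banach space and an expression for the maximal margin. More recently, Hartman and Charon [8] used Hahn–Banach separation for an analogous problem about shapes. Thus the duality itself is known, and our concern is its proof.

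The shortest earlier argument known to us separates the difference of the two hulls from an open ball by the geometric Hahn–Banach theorem. That theorem contains the whole difficulty. Its usual proof requires the Minkowski gauge, the one-dimensional extension lemma, an induction or Zorn's lemma, and a continuity argument. The Riesz representation theorem is then used to obtain a measure, even for finite data.

Here we choose a mixture of signed point evaluations that minimizes the sum of squared slacks. The slacks, used as weights, give a convex combination of the data, and a single inequality forces them all to vanish. This settles the separability of finite data. A diagonal subsequence then gives the exact optimum for arbitrary data. For finite data, the method also yields a finitely supported optimal measure without any representation theorem.

The ingredients have classical sources. Lemma 1 is a theorem of the alternative of Ville's type [11], and its proof is a nearest-point argument. Sums of squared positive parts were used for matrix games by Brown and von Neumann [3], and the same geometry underlies Blackwell's approachability theorem [2]. The diagonal selection goes back to Helly and Banach. The count of atoms uses Carathéodory's reduction; for related sparsity results, see Fisher and Jerome [7].

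Only the abstract, the introduction and part of the preliminaries of [5] were available to us. Our statements are therefore formulated from the three questions and the definition of separation given there, and could not be compared with the wording of its later theorems. We prove necessary and sufficient conditions, allow infinite classes, and show by examples why some conclusions need compactness or boundedness.

Section 2 fixes the notation. Sections 3, 4 and 5 answer the three questions in turn, the central argument being Lemma 1 and Theorem 2. Section 6 gives two examples, and Section 7 concludes.

## 2. Preliminaries on SFM

Let $S$ be the closed unit ball of $\mathbb R^d$, and let $C(S)$ be the space of real continuous functions on $S$ with the maximum norm. The polynomials with rational coefficients form a countable dense subset. Hence every non-empty subset of $C(S)$ contains a dense sequence, with repetitions allowed. We write $\operatorname{co}$ for the convex hull and $t_+=\max\{t,0\}$.

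For $\mathbf x\in S$, put $e_{\mathbf x}(g)=g(\mathbf x)$, and let
$$D=\operatorname{co}\{\pm e_{\mathbf x}:\mathbf x\in S\}.$$
Each element of $D$ is a linear functional of norm at most $1$, given by a finitely supported signed measure.

**Definition 1** [5]**.** A hyperplane is a set $\{f=r\}$, where $f$ is a nonzero continuous linear functional and $r\in\mathbb R$. It *separates* $E$ and $F$ if, after a possible change of sign, $f\ge r$ on $E$ and $f\le r$ on $F$. It *strongly separates* them if these inequalities are strict at every point.

**Definition 2.** A *support hyperplane* of a set $K$ is a hyperplane that meets $K$ and has $K$ in one of its closed half-spaces.

**Definition 3.** The *support function* of a non-empty compact convex set $A\subset\mathbb R^d$ is $\sigma_A(\mathbf x)=\max_{\mathbf a\in A}\langle\mathbf x,\mathbf a\rangle$.

A finite sample is identified with its convex hull. This changes neither the maximum above nor the half-spaces containing the sample. We use three elementary facts.

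- The function $\sigma_A$ is Lipschitz with constant $\max_{\mathbf a\in A}|\mathbf a|=\|\sigma_A\|$.
- For $s,t\ge0$, the Minkowski sum $sA+tB$ has support function $s\sigma_A+t\sigma_B$.
- The function $\sigma_A$ determines $A$. Indeed, if $\mathbf a\in A\setminus B$, let $\mathbf b$ be the point of $B$ nearest to $\mathbf a$ and let $\mathbf x=(\mathbf a-\mathbf b)/|\mathbf a-\mathbf b|$. Then $\sigma_B(\mathbf x)=\langle\mathbf x,\mathbf b\rangle<\langle\mathbf x,\mathbf a\rangle\le\sigma_A(\mathbf x)$.

Throughout, the two classes $G_+,G_-$ are arbitrary non-empty subsets of $C(S)$. We speak of *set-valued data* when
$$G_+=\{\sigma_A:A\in\mathcal A\},\qquad G_-=\{\sigma_B:B\in\mathcal B\}$$
for families $\mathcal A,\mathcal B$ of non-empty compact convex sets. Let $P$ and $Q$ be the closed convex hulls of $G_+$ and $G_-$, and put
$$\delta=\inf_{p\in P,\ q\in Q}\|p-q\|,\qquad \operatorname{gap}(f)=\inf_{G_+}f-\sup_{G_-}f .$$
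A pair $(p,q)\in P\times Q$ with $\|p-q\|=\delta$ is called a *nearest pair*.

By linearity and continuity, $\operatorname{gap}(f)\le f(p)-f(q)$ for all $p\in P$ and $q\in Q$. Therefore
$$\operatorname{gap}(f)\le\|f\|\,\delta. \tag{1}$$

## 3. Separability of data that are linearly separable in $\mathbb R^d$

The first question needs only one point evaluation.

**Theorem 1.** *For set-valued data, if a hyperplane of $\mathbb R^d$ separates (strongly separates) $\bigcup\mathcal A$ and $\bigcup\mathcal B$, then a hyperplane of $C(S)$ separates (strongly separates) $G_+$ and $G_-$.*

**Proof.** Choose a unit vector $\mathbf w$ and $r\in\mathbb R$ with $\langle\mathbf w,\mathbf a\rangle\ge r\ge\langle\mathbf w,\mathbf b\rangle$ whenever $\mathbf a\in A\in\mathcal A$ and $\mathbf b\in B\in\mathcal B$. Taking maxima over $A$ and $B$ gives $\sigma_A(\mathbf w)\ge r\ge\sigma_B(\mathbf w)$. The maxima are attained, so strict inequalities remain strict. The required hyperplane is $\{e_{\mathbf w}=r\}$. ∎

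**Remark 1.** Every support function lies in $\{e_{\mathbf 0}=0\}$, so non-strict separation of set-valued data is always possible in a degenerate way. The second question therefore concerns strong separation, or separation with a positive gap.

## 4. Separability of data that may be linearly inseparable in $\mathbb R^d$

We first treat finitely many constraints.

**Lemma 1.** *Suppose that every convex combination of $g_1,\dots,g_N\in C(S)$ has norm at least $\delta$. Let $Z$ be the closure in $\mathbb R^N$ of*
$$\{(f(g_1),\dots,f(g_N)):f\in D\}.$$
*Then $Z$ contains a point $z$ with $z_k\ge\delta$ for all $k$.*

**Proof.** The set $Z$ is compact and convex. Let $z$ minimize the continuously differentiable function $\sum_k(\delta-z_k)_+^2$ on $Z$, and let $\lambda_k=(\delta-z_k)_+$ be the slacks. The gradient at $z$ is $-2\lambda$, and the derivative from $z$ towards any $y\in Z$ is non-negative. Hence $\langle\lambda,y\rangle\le\langle\lambda,z\rangle$. Taking $y=\pm(g_1(\mathbf x),\dots,g_N(\mathbf x))$ for all $\mathbf x\in S$ gives the middle step of
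$$\delta\sum_k\lambda_k\ \le\ \Big\|\sum_k\lambda_kg_k\Big\|\ \le\ \sum_k\lambda_kz_k\ =\ \delta\sum_k\lambda_k-\sum_k\lambda_k^2. \tag{2}$$
The first step is the hypothesis, rescaled. The last holds because $z_k=\delta-\lambda_k$ whenever $\lambda_k\ne0$. Thus $\lambda=0$. ∎

**Theorem 2.** *For any non-empty $G_+,G_-\subset C(S)$,*
$$\max_{\|f\|\le1}\operatorname{gap}(f)=\delta .$$
*In particular, the classes can be separated with a positive gap if and only if $\delta>0$.*

**Proof.** Let $(g_k)$ be a dense sequence in $G_+-G_-=\{u-v:u\in G_+,\ v\in G_-\}$. Its convex combinations lie in $P-Q$, so they have norm at least $\delta$. By Lemma 1, for each $N$ there is $f_N\in D$ with
$$f_N(g_k)>\delta-1/N\qquad(k\le N).$$
Pass to a diagonal subsequence that converges at every polynomial with rational coefficients. Since $\|f_N\|\le1$, it converges at every element of $C(S)$. Its limit $f$ is linear, has norm at most $1$, and satisfies $f(g_k)\ge\delta$ for all $k$. By density, $\operatorname{gap}(f)\ge\delta$. Inequality (1) completes the proof. ∎

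**Corollary 1.**

(a) *If $G_+$ and $G_-$ are compact, they are strongly separable if and only if $\delta>0$.*

(b) *If they are finite, they are strongly separable if and only if $\operatorname{co}G_+\cap\operatorname{co}G_-=\emptyset$. For set-valued data $A_1,\dots,A_m$ and $B_1,\dots,B_n$, this means that there is no identity*
$$\sum_i\alpha_iA_i=\sum_j\beta_jB_j,\qquad \alpha_i,\beta_j\ge0,\quad\sum_i\alpha_i=\sum_j\beta_j=1 .$$

(c) *For set-valued data with $\bigcup\mathcal A$ or $\bigcup\mathcal B$ bounded, a nearest pair exists. Hence such data can be separated with a positive gap if and only if $P\cap Q=\emptyset$.*

**Proof.** (a) The infimum and supremum in $\operatorname{gap}(f)$ are attained. Strong separability is therefore equivalent to the existence of a positive gap, and Theorem 2 applies.

(b) The two hulls are continuous images of simplices, so they are compact. Thus $\delta>0$ exactly when they are disjoint. The reformulation follows from the second and third facts in Section 2.

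(c) Take $p_k\in\operatorname{co}G_+$ and $q_k\in\operatorname{co}G_-$ with $\|p_k-q_k\|\to\delta$. One sequence is bounded, hence both are. Their terms are support functions, so they have a common Lipschitz constant. By the Arzelà–Ascoli theorem, a bounded sequence in $C(S)$ with a common Lipschitz constant has a uniformly convergent subsequence. A subsequence of $(p_k,q_k)$ therefore converges to a nearest pair. ∎

**Remark 2.** Compactness cannot be omitted in (a). For $d=1$, take the singletons $\{t\}$ in one class and $\{-t\}$ in the other, where $0<t\le1$. They are strongly separated by $\{e_1=0\}$, although $\delta=0$.

## 5. Existence of support hyperplanes

The support hyperplanes are level sets of the functional just constructed.

**Theorem 3.** *Suppose that $\delta>0$. Let $f$ be a maximizer in Theorem 2, and put*
$$a=\inf_{G_+}f,\qquad b=\sup_{G_-}f,\qquad H_+=\{f=a\},\qquad H_-=\{f=b\}.$$

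(a) *The hyperplanes $H_+$ and $H_-$ bound a separating slab of width $\delta$, and no separating slab is wider.*

(b) *Every nearest pair $(p,q)$ satisfies $p\in H_+$ and $q\in H_-$. In particular, for set-valued data with one class bounded, $H_+$ and $H_-$ are support hyperplanes of $P$ and $Q$.*

(c) *If $G_+$ and $G_-$ are compact, for example finite, then $H_+$ and $H_-$ are support hyperplanes of $G_+$ and $G_-$ themselves.*

**Proof.** We have $a-b=\delta$, so $\|f\|=1$ by (1). Also, $f\ge a$ on $P$ and $f\le b$ on $Q$.

(a) The distance between two level sets of a functional is the difference of the levels divided by the norm of the functional. It equals $\delta$ here, and by (1) it is at most $\delta$ for any separating slab.

(b) The chain
$$\delta=a-b\le f(p)-f(q)\le\|p-q\|=\delta$$
forces $f(p)=a$ and $f(q)=b$. Corollary 1(c) supplies a nearest pair in the stated case.

(c) The continuous function $f$ attains its extrema on compact sets. ∎

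**Remark 3.** The hard margin problem asks for a functional $\Phi$ of least norm and a number $c$ with $\Phi+c\ge1$ on $G_+$ and $\Phi+c\le-1$ on $G_-$. For $\delta>0$, inequality (1) gives $\|\Phi\|\ge2/\delta$, so
$$\Phi=2f/\delta,\qquad c=-(a+b)/\delta$$
is a solution. The Riesz theorem says that each continuous linear functional on $C(S)$ is integration against a signed Radon measure whose total variation equals its norm. It serves only to rewrite $\Phi$ in the notation of SFM, and for finite data Corollary 2 below makes it unnecessary.

**Remark 4.** If both classes are unbounded, $H_\pm$ may miss the closed hulls. The map $\mathbf v\mapsto\sigma_{\{\mathbf v\}}$ is a linear isometry. Take the singletons from the closed convex set $\{(s,t):s>0,\ t\ge1+1/s\}$ and from its reflection in the $s$-axis. Then $\delta=2$. A functional with a positive gap must act on singletons as a positive multiple of $t$, so it attains neither $a$ on $P$ nor $b$ on $Q$.

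The three questions are now answered. The method also gives the following supplement.

**Corollary 2.** *If $G_+$ and $G_-$ have $m$ and $n$ elements, the maximum in Theorem 2 is attained by a signed measure with at most $m+n-1$ atoms.*

**Proof.** Apply Lemma 1 to the $N=mn$ differences $g_k$ of an element of $G_+$ and an element of $G_-$. The compact symmetric set
$$V=\{\pm(g_1(\mathbf x),\dots,g_N(\mathbf x)):\mathbf x\in S\}$$
lies in the space of arrays $(s_i-t_j)_{i,j}$, which has dimension $r=m+n-1$. The set $Z$ is the closure of $\operatorname{co}V$.

Write a point of $\operatorname{co}V$ as $\sum_lc_ly_l$ with $y_l\in V$, $c_l>0$ and $\sum_lc_l\le1$, using as few terms as possible. Suppose that $\sum_l\tau_ly_l=0$ with $\tau\ne0$. We may assume $\sum_l\tau_l\ge0$. Replacing $c$ by $c-\theta\tau$, where $\theta=\min_{\tau_l>0}c_l/\tau_l$, gives a shorter representation. Hence the $y_l$ are independent, and there are at most $r$ of them.

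Since $0\in\operatorname{co}V$, it follows that $\operatorname{co}V$ is the image of the compact set $\{c\in[0,1]^r:\sum_l c_l\le1\}\times V^r$ under $(c,y)\mapsto\sum_lc_ly_l$. Thus $Z=\operatorname{co}V$. The point $z$ of Lemma 1 therefore equals $(f(g_k))_k$ for some $f=\sum_{l\le r}\pm c_le_{\mathbf x_l}$ with $c_l\ge0$ and $\sum_lc_l\le1$. This functional has norm at most $1$ and gap at least $\delta$. ∎

## 6. Examples

Both examples have $d=1$ and can be checked exactly.

**Example 1.** Let $\mathcal A=\{[0,2],[2,4]\}$ and $\mathcal B=\{[0,1],[3,4]\}$. These data are inseparable in $\mathbb R$. The functional $f=\frac12(e_1+e_{-1})$ returns half the length of an interval, so $\operatorname{gap}(f)=\frac12$. The Minkowski means of the classes are $[1,3]$ and $[\frac32,\frac52]$, whose support functions are at distance $\frac12$. By (1), $\delta=\frac12$ and $f$ is optimal. All four data lie on the support hyperplanes $\{f=1\}$ and $\{f=\frac12\}$.

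**Example 2.** Let $\mathcal A=\{[0,1],[2,5]\}$ and $\mathcal B=\{[1,3]\}$. The classes share no datum, but
$$\tfrac12[0,1]+\tfrac12[2,5]=[1,3].$$
By Corollary 1(b), they are not strongly separable in $C(S)$.

## 7. Conclusions

Separability in $\mathbb R^d$ passes to $C(S)$ through one point evaluation. Inequality (2) and a diagonal subsequence show that the maximal gap is attained and equals the distance between the convex hulls. This gives the criterion for separation with a positive gap. When the distance is positive, it also gives support hyperplanes for compact classes, and for the closed hulls of set-valued data with one bounded class.

For finite data, at most $m+n-1$ directions carry an optimal classifier. How to find these directions efficiently in high dimension is not addressed here.
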